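\documentclass[preprint,12pt]{elsarticle}

\biboptions{numbers,sort&compress}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand\bb{\mathbb}

\begin{document}

\begin{frontmatter}

\title{On generalized snap-back repellers of two identical cross-coupled Rulkov maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Disca on the cross-coupling of two identical chaotic Rulkov maps: if the single map has a snap-back repeller of order two, the returning point is sufficiently close to it, and the fixed point of the coupled map is hyperbolic, then that fixed point is a generalized snap-back repeller. The original argument uses computer algebra and leaves out an undetermined set of singular parameters. We obtain transversality from the sign of the slope of one line in a plane, and no singular parameters have to be left out. We also give an explicit neighborhood in which the closeness hypothesis holds.
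\end{abstract}

\begin{keyword}
Rulkov map \sep cross-coupling \sep snap-back repeller \sep transversality \sep invariant cone

\MSC[2020]{37D10; 37D45; 37N25; 39A33}
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec_introduction}
Iterated maps reproduce many firing patterns of real neurons with very few variables; see \cite{Ibarz2011} for a survey. One of the most studied is the chaotic Rulkov map \cite{Rulkov2001}
\begin{equation}\label{mapR}
\begin{cases}
x_{n+1} = \alpha f(x_n) + y_n \\
y_{n+1} = y_n - \mu(x_n - \sigma) \,,
\end{cases}
\qquad f(x) = \frac{1}{1+x^2} \,,
\end{equation}
which we consider for $\alpha > 0$, $\mu \in (0,1)$, $\sigma \in \bb{R}$. For suitable parameters, Ge and Cao \cite{GeCao2021} obtained chaos for \eqref{mapR} by finding a snap-back repeller in the sense of Marotto \cite{Marotto1978, Marotto2005}.

Disca \cite{Disca2026} recently introduced a cross-coupling of two such maps. For identical neurons, the coupling turns the repeller into a saddle, so Marotto's notion has to be replaced by the more general one of Shiraiwa and Kurata \cite{Shiraiwa1981}, which asks for a transversal homoclinic intersection. The main result of \cite{Disca2026}, Theorem 4 there, states that a snap-back repeller of order two with a sufficiently close returning point yields such an intersection, provided that the saddle is hyperbolic and the parameters avoid a singular set. Its proof is the only one we know of. It approximates a tangent space of the unstable manifold by the unstable eigenspace, and then uses computer algebra to evaluate the ranks of two $4 \times 4$ matrices, written in terms of $32$ auxiliary coefficients. The singular set is the set where the rank condition fails, and it is not determined.

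In this note we prove the theorem by hand, without the approximation and without the singular set. Transversality comes down to showing that two lines in a plane are different. The stable line has positive slope. The unstable line comes back with non-positive slope, because the orbit can only land on the fixed point from the half-plane $x > 0$.

The idea of lifting the returning orbit to the diagonal, and the two cases for the spectrum of the saddle, are taken from \cite{Disca2026}; we prove again what we need. Separating synchronous from transverse perturbations is standard in synchronization theory \cite{Fujisaka1983, Pecora1998}, and invariant cones are a classical tool of hyperbolic dynamics \cite{Katok1995}. What we add is the sign argument.

Section \ref{sec_model} recalls the coupling and splits its Jacobian. Section \ref{sec_theo} contains the definitions, the theorem and its whole proof, and Section \ref{sec_conclusions} gives our conclusions. In \ref{sec_app}, which the proof does not use, we quantify the closeness hypothesis and check all the hypotheses in an example.

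\section{The cross-coupling of identical neurons}\label{sec_model}
The cross-coupling of \cite{Disca2026} exchanges the arguments of the nonlinear terms of two Rulkov maps. When both have parameters $(\alpha, \mu, \sigma)$, it reads
\begin{equation}\label{mapC}
\begin{cases}
x_{n+1} = \alpha f(z_n) + y_n \\
y_{n+1} = y_n - \mu(x_n - \sigma) \\
z_{n+1} = \alpha f(x_n) + \omega_n \\
\omega_{n+1} = \omega_n - \mu(z_n - \sigma) \,.
\end{cases}
\end{equation}
Let $R$ and $C$ denote the maps \eqref{mapR} and \eqref{mapC}, and put $\tilde q = (q, q)$ for $q \in \bb{R}^2$. Then $C(\tilde q) = (R(q), R(q))$. In particular, the unique fixed point $p_0 = (\sigma, \sigma - \alpha f(\sigma))$ of $R$ gives the fixed point $\tilde p_0$ of $C$. Set
\[
K(x) = -\alpha f'(x) = \frac{2 \alpha x}{(1+x^2)^2} \,, \qquad
A(t) = \begin{pmatrix} t & 1 \\ -\mu & 1 \end{pmatrix} ,
\]
and note that $K(x)$ has the sign of $x$. We identify each of the planes
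\[
\Delta = \{ (w, w) \colon w \in \bb{R}^2 \} \,, \qquad \Delta^\perp = \{ (w, -w) \colon w \in \bb{R}^2 \}
\]
with $\bb{R}^2$ through $w$. Differentiating \eqref{mapC} at $\tilde q$, where $q = (x, y)$, we see that $DC(\tilde q)$ maps each plane into itself, with
\begin{equation}\label{eq_split}
DC(\tilde q)|_{\Delta} = DR(q) = A(-K(x)) \,, \qquad DC(\tilde q)|_{\Delta^\perp} = A(K(x)) \,.
\end{equation}
A line in $\Delta^\perp$ has \emph{slope} $m$ if it is spanned by $w = (1, m)$.

\section{Preservation of the snap-back repeller}\label{sec_theo}

\subsection{Snap-back repellers and invariant manifolds}
Let $F \colon \bb{R}^d \to \bb{R}^d$ be a smooth map, not necessarily invertible. A \emph{backward orbit} of a point $q_0$ is a sequence $(q_j)_{j \le 0}$ with $F(q_{j-1}) = q_j$.

\begin{defi}[Marotto \cite{Marotto1978, Marotto2005}]\label{defi_SPR}
A fixed point $p$ of $F$ is a \emph{snap-back repeller (SPR)} of order $k$ if all eigenvalues of $DF(p)$ have modulus greater than $1$, and a repelling neighborhood of $p$ contains a \emph{returning point} $q_0 \ne p$ with $F^k(q_0) = p$ and $\det DF^k(q_0) \ne 0$.
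\end{defi}

Conventions on repelling neighborhoods vary in the literature. The choice does not matter here, since we only use the closeness condition stated in Theorem \ref{theo_cross}. The one result that we quote is the stable manifold theorem; for non-invertible maps see \cite[Section 5.10]{Robinson1999} or \cite{McGehee1996}.

\begin{theo}[stable manifold theorem]\label{theo_manifold}
Let $p$ be a hyperbolic fixed point of $F$, and let $E^s$, $E^u$ be the stable and unstable subspaces of $DF(p)$. The local stable and unstable manifolds $W^s_{loc}$, $W^u_{loc}$ of $p$ are $C^1$ embedded disks, with tangent spaces $E^s$, $E^u$ at $p$. The disk $W^u_{loc}$ consists of the points having a backward orbit that stays in a suitable neighborhood of $p$ and converges to $p$.
\end{theo}

\begin{defi}[Shiraiwa-Kurata \cite{Shiraiwa1981}, in the terminology of \cite{Disca2026}]\label{defi_GSPR}
A hyperbolic fixed point $p$ of $F$ is a \emph{generalized snap-back repeller (GSPR)} if:
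\begin{itemize}
\item $\dim E^u > 0$;
\item $F^k(q) \in W^s_{loc}$ for some $q \in W^u_{loc} \setminus \{p\}$ and some $k \ge 1$;
\item $F^k$ embeds a disk $B^u$, which is a neighborhood of $q$ in $W^u_{loc}$, and $F^k(B^u)$ is transversal to $W^s_{loc}$ at $F^k(q)$.
\end{itemize}
\end{defi}

In \cite{Disca2026} the second condition is printed as $F^k(q) \in W^u_{loc}$. We shall have $F^k(q) = p$, so both versions will hold.

\subsection{The main theorem}
For $K(\sigma) \ne -1 - \frac{\mu}{2}$ there are two cases, and in each we define a subset $S$ of the half-plane $x < 0$:
\begin{align*}
&\text{Case I:} && K(\sigma) > -1 - \tfrac{\mu}{2} \,, && S = \{ (x, y) \colon x < 0 \} \,; \\
&\text{Case II:} && K(\sigma) < -1 - \tfrac{\mu}{2} \,, && S = \{ (x, y) \colon K(x) \le -1 \} \,.
\end{align*}
The following is \cite[Theorem 4]{Disca2026} with the singular set removed.

\begin{theo}\label{theo_cross}
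Let $\alpha > 0$, $\mu \in (0,1)$, $\sigma \in \bb{R}$ satisfy $K(\sigma) \ne -1 - \frac{\mu}{2}$, and let $p_0$ be a SPR of order $2$ for \eqref{mapR}. If the returning point $q_0$ is sufficiently close to $p_0$, then $\tilde p_0$ is a GSPR for \eqref{mapC}. More precisely, it is enough that
\begin{equation}\label{eq_H}
q_0 \text{ has a backward orbit that lies in } S \text{ and converges to } p_0 \,, \tag{H}
\end{equation}
and every point of some neighborhood of $p_0$ has this property.
\end{theo}

\begin{proof}
\textit{Step 1: the fixed point.} The characteristic polynomial of $A(t)$ is $\chi(\lambda) = (\lambda - t)(\lambda - 1) + \mu$, so
\[
\det A(t) = t + \mu \,, \qquad \chi(1) = \mu > 0 \,, \qquad \chi(-1) = 2t + 2 + \mu \,.
\]
As $\chi(1) > 0$, the eigenvalues are either complex conjugate, or real and on the same side of $1$. Those of $DR(p_0) = A(-K(\sigma))$ have modulus greater than $1$, so their product $\mu - K(\sigma)$ exceeds $1$. Hence $K(\sigma) < 0$, $\sigma < 0$, and $p_0$ is an interior point of $S$. Since $p_0$ is attracting for the local inverse of $R$, all points near $p_0$ have backward orbits that stay near $p_0$ and converge to it. They therefore satisfy \eqref{eq_H}.

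Now take $t = K(\sigma)$. In Case I we have $\chi(\pm 1) > 0$, so the eigenvalues are complex conjugate or lie in the same component of $\bb{R} \setminus \{ \pm 1 \}$. Their product $t + \mu$ is less than $1$, so both have modulus less than $1$. In Case II we have $\chi(-1) < 0 < \chi(1)$, so the eigenvalues satisfy $\lambda_u < -1 < \lambda_s < 1$. By the second row of $A(t)$, the eigenline of $\lambda$ has slope $\mu / (1 - \lambda)$. Thus the eigenlines $\ell^u, \ell^s \subset \Delta^\perp$ satisfy
\begin{equation}\label{eq_slopes}
0 < \operatorname{slope} \ell^u < \mu \,, \qquad \operatorname{slope} \ell^s > 0 \,.
\end{equation}
By \eqref{eq_split}, $\tilde p_0$ is hyperbolic, with $E^u = \Delta$, $E^s = \Delta^\perp$ in Case I, and $E^u = \Delta \oplus \ell^u$, $E^s = \ell^s$ in Case II.

\medskip
\textit{Step 2: the returning orbit.} Let $(q_j)_{j \le 0}$ be as in \eqref{eq_H}, let $q_1 = R(q_0)$, and write $q_j = (x_j, y_j)$. The difference of the two components of $R(x, y)$ is
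\begin{equation}\label{eq_h}
h(x) = \alpha f(x) + \mu (x - \sigma) \,,
\end{equation}
which is strictly increasing for $x \le 0$. So $R$ is injective on the half-plane $x \le 0$: the image determines $x$, and then $y$. This half-plane contains the distinct points $q_0$ and $p_0$, whence $q_1 \ne p_0$. But $R(q_1) = R(p_0)$, so $q_1$ lies outside the half-plane, that is,
\begin{equation}\label{eq_sign}
K(x_1) > 0 \,.
\end{equation}

\medskip
\textit{Step 3: transversality.} By Step 1 and Theorem \ref{theo_manifold}, the manifold $W^u_{loc}$ of $\tilde p_0$ contains a neighborhood of $\tilde p_0$ in $\Delta$. For large $N$, the point $\tilde q_{-N}$ therefore lies in $W^u_{loc}$, and the tangent space $T$ of $W^u_{loc}$ there contains $\Delta$. This point differs from $\tilde p_0$, because $q_0 \ne p_0$, and $C^{N+2}$ maps it to $\tilde p_0$. Put $L = DC^{N+2}(\tilde q_{-N})$. It remains to show that
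\begin{equation}\label{eq_goal}
L T + E^s = \bb{R}^4 \,.
\end{equation}
Indeed, since $\dim T + \dim E^s = 4$, this forces $L$ to be injective on $T$. Then $C^{N+2}$ embeds a small disk $B^u \subset W^u_{loc}$ around $\tilde q_{-N}$, and \eqref{eq_goal} is the transversality required by Definition \ref{defi_GSPR}.

We have $L \Delta = \Delta$, because $\det DR(q_j) = \mu - K(x_j) > 0$ for $j < 0$ and $\det DR^2(q_0) \ne 0$. In Case I, where $E^s = \Delta^\perp$, this proves \eqref{eq_goal}.

In Case II, $T = \Delta \oplus \ell$ for a line $\ell \subset \Delta^\perp$. As $W^u_{loc}$ is $C^1$, the line $\ell$ tends to $\ell^u$ when $N \to \infty$. By \eqref{eq_slopes}, we can fix $N$ so that its slope lies in $[0, \mu]$. Now $A(t)$ sends $(1, m)$ to $(t + m, m - \mu)$. For $m \in [0, \mu]$, this gives two rules.
\begin{itemize}
\item If $t \le -1$, then $t + m < 0$ and the new slope $\frac{\mu - m}{|t| - m}$ is again in $[0, \mu]$, since $0 \le \mu - m \le \mu (1 - m) \le \mu (|t| - m)$.
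\item If $t > 0$, then $t + m > 0 \ge m - \mu$, so the new slope is at most $0$.
\end{itemize}
By \eqref{eq_split}, $L$ acts on $\Delta^\perp$ as $A(K(x_1)) A(K(x_0)) \cdots A(K(x_{-N}))$. The first rule applies at $x_{-N}, \dots, x_0$ by \eqref{eq_H}, and the second at $x_1$ by \eqref{eq_sign}. So $L \ell$ is a line of slope at most $0$, whereas $\ell^s$ has positive slope. These two lines span $\Delta^\perp$, and \eqref{eq_goal} follows.
\end{proof}

\begin{rem}
The choice of $N$ only requires $q_{-N}$ to lie in a certain neighborhood of $p_0$. If $q_0$ is close enough, we can take $N = 0$. Definition \ref{defi_GSPR} then holds with $q = (q_0, q_0)$ and $k = 2$, which is the construction of \cite{Disca2026}.
\end{rem}

\begin{rem}\label{rem_order}
In Case I the inequality \eqref{eq_sign} is not used. There, the same proof applies to a SPR of any order whose returning point satisfies \eqref{eq_H}.
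\end{rem}

\begin{rem}
The restriction of $C$ to $\Delta$ is conjugate to $R$. Hence any invariant set on which $R$ is chaotic, in the sense of Devaney or of Li-Yorke, has a copy on which $C$ is chaotic in the same sense. The further information in Theorem \ref{theo_cross} is that the homoclinic orbit is transversal in $\bb{R}^4$.
\end{rem}

\section{Conclusions}\label{sec_conclusions}
For two identical cross-coupled Rulkov neurons with a hyperbolic fixed point, we showed that a snap-back repeller of order two satisfying the closeness condition \eqref{eq_H} always lifts to a generalized snap-back repeller. Apart from smoothness, the proof uses only one property of $f$, namely that $f'(x)$ and $x$ have opposite signs.

In Case II we make no claim for returning points that violate \eqref{eq_H}, or for repellers of higher order. An orbit that spends several steps outside $S$ need not keep the slope in $[0, \mu]$, so these situations would require a further argument.

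\appendix
\section{An explicit form of the closeness hypothesis}\label{sec_app}
A returning point of order two is dictated by the parameters and cannot be moved towards $p_0$ at will. It is therefore useful to have a test for \eqref{eq_H}. We use the norm $\| (u, v) \|^2 = u^2 + v^2 / \mu$, for which expanding the squares gives
\begin{equation}\label{eq_norm}
\| A(t)(u, v) \|^2 - \| (u, v) \|^2 = \big( (t-1) u + v \big)^2 + (2t - 2 + \mu) u^2 \,.
\end{equation}

\begin{prop}\label{prop_ellipse}
If $K \le -1$ on $[\sigma - \delta, \sigma + \delta]$, then every point $q_0$ with $\| q_0 - p_0 \| \le \delta$ satisfies \eqref{eq_H}.
\end{prop}

\begin{proof}
With $h$ as in \eqref{eq_h}, the equation $R(p_0 + (u, v)) = p_0 + (u', v')$ is equivalent to
\begin{equation}\label{eq_inverse}
h(\sigma + u) - h(\sigma) = u' - v' \,, \qquad v = v' + \mu u \,.
\end{equation}
Let $\| (u', v') \| \le \delta$. Then $|u' - v'| \le \sqrt{1 + \mu} \, \delta$ by the Cauchy-Schwarz inequality, while $h' \ge 1 + \mu$ on $[\sigma - \delta, \sigma + \delta]$. So \eqref{eq_inverse} has a solution with $|u| \le \delta$. By the mean value theorem, $(u', v') = A(t)(u, v)$ for some $t \ge 1$, and \eqref{eq_norm} yields
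\[
\| (u, v) \|^2 + \mu u^2 \le \| (u', v') \|^2 \,.
\]
Iterating, we obtain a backward orbit $p_0 + (u_j, v_j)$ in the ellipse $\| q - p_0 \| \le \delta$, hence in $S$, with $\sum_j u_j^2 < \infty$. Thus $u_j \to 0$ as $j \to -\infty$, and also $v_j = u_{j+1} - \alpha f(\sigma + u_j) + \alpha f(\sigma) \to 0$.
\end{proof}

As an example, take $\alpha = 15$, $\mu = 0.001$, $\sigma = -1$, which belongs to the range considered in \cite[Remark 3]{Disca2026}. Here $K(\sigma) = -7.5$, so we are in Case II. Moreover $|K(x)| > 1$ for $\frac12 \le |x| \le 2$, so we may take $\delta = \frac12$.

Since $h(1) > h(-1) > h(2)$, there is $u_1 \in (2, 3)$ with $h(\sigma + u_1) = h(\sigma)$. Since $h(-0.6) - h(-1) > 3$, there is $u_0 \in (0, 0.4)$ with $h(\sigma + u_0) - h(\sigma) = (1 - \mu) u_1$. By \eqref{eq_inverse}, the points
\[
q_0 = p_0 + (u_0, \mu u_0 + \mu u_1) \,, \qquad q_1 = p_0 + (u_1, \mu u_1)
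\]
satisfy $R(q_0) = q_1$ and $R(q_1) = p_0$. At both of them $|K| > 1$, so $\det DR^2(q_0) \ne 0$. Finally, $\| q_0 - p_0 \|^2 < 0.4^2 + 3.4^2 \mu < \delta^2$, and by \eqref{eq_norm} the Jacobian of $R$ strictly expands the norm throughout the strip $|x - \sigma| \le \delta$. Hence $p_0$ is a SPR of order $2$, its returning point satisfies \eqref{eq_H} by Proposition \ref{prop_ellipse}, and Theorem \ref{theo_cross} applies.

\end{document}
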